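# Recurrence in the multi-walker chain: almost every α for distinct degrees, undecidability in general

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-walker chain (MWC) of Bian, Ni, Cheng and Zhang is a random walk model for local community detection. With probability $1-\alpha$, each walker restarts at the influential nodes of the other walkers. The convergence theorem for MWC assumes that these nodes eventually repeat periodically, a property supported so far by experiments. In this paper, we prove this property on every connected non-bipartite graph with pairwise distinct weighted degrees. The result holds for any number of walkers, any query node, and all $\alpha$ outside a closed set of packing dimension zero. For arbitrary degrees, and $\alpha$ outside a set of dimension zero, the only obstruction is a sequence of ever closer near-ties between nodes of equal degree. This obstruction does occur. We construct a weighted graph on which two walkers never become periodic, and their time-averaged probabilities diverge, for a whole interval of $\alpha$. We also show that the existence of a period is undecidable for two walkers with rational weights and rational $\alpha$.

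**Keywords** Multi-walker chain · Random walk · Local community detection · Piecewise contraction · Undecidability

## 1 Introduction

Random walk methods for local community detection rank the nodes of a graph by their visiting probabilities. For the ranking to be meaningful, it should not depend on when the iteration is stopped. Random walk with restart has this property because it iterates a single contraction.

The multi-walker chain (MWC) [2] replaces the fixed restart node by feedback. Each walker restarts at the currently most probable nodes of the other walkers, called their influential nodes. This improves the detected clusters, but it makes the update discontinuous.

The main theorem of [2] is conditional. It says that *if* the influential nodes eventually repeat with period $T$, then the probability vectors approach a cycle of period $T$. The mean-score and std-score vectors are defined from this cycle. Without the assumption, [2] proves weak ergodicity, which does not imply that the probability vectors or the scores converge.

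In this paper, we determine to what extent the assumption can be removed. On a connected non-bipartite graph, it can be replaced by a condition that is read off from the input. If the weighted degrees are pairwise distinct, then a period exists for all $\alpha$ outside a set of dimension zero (Theorem 1). Almost every choice of edge weights has distinct degrees. For arbitrary degrees, including unweighted graphs, the theorem applies to every run that avoids vanishing gaps between nodes of equal degree.

One might expect that a generic $\alpha$ suffices on every graph. We show that this is false (Theorem 2). Two nodes of equal degree can compare two exponentially small traces of the past, and the comparison acts as a timer. With such timers, two walkers on a weighted undirected graph can run any program. Hence no algorithm decides whether a period exists (Theorem 3).

## 2 Related work

**Interacting walker models** Later models, such as the memory-based random walk [3] and the random walk on multiple networks [12], obtain convergence by letting the feedback decay with time. The feedback in MWC does not decay. We know of no earlier proof of, or counterexample to, the recurrence assumed in [2].

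**Generic periodicity** MWC is a piecewise affine contraction. Such a map is asymptotically periodic when its attractor avoids the discontinuities [4]. Gaivão and Pires [10] proved periodicity of regular orbits in any dimension for almost every position of the separating hyperplanes. Chazelle [6] proved a similar result for irreducible Markov influence systems. In one dimension, exceptional sets of Hausdorff dimension zero are known for translations [8] and, under a genericity assumption, for slopes [9].

These theorems do not cover MWC, whose hyperplanes $\mathbf x(u)=\mathbf x(u')$ cannot be moved. Our proof follows the general scheme of [10], which combines a count of itineraries with a sublevel estimate. We also borrow from [6] the idea of eliminating the state from several simultaneous ties. The new step is to obtain both estimates, with $\alpha$ as the only parameter, from a difference of degrees.

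**Undecidability** Piecewise affine maps [11] and influence systems [5] can simulate Turing machines when their pieces may be designed freely. In MWC, all pieces share one linear part, which comes from a reversible chain, and the switching rule and initial state are prescribed. Our construction uses two known ideas: clocks of different rates, as in hybrid systems [1], and Conway's arithmetic programs [7].

## 3 Multi-walker chain

### 3.1 Preliminaries

Let $G$ be a finite connected undirected graph with node set $V$ and symmetric nonnegative weight matrix $\mathbf W$. Self-loops are allowed. The weighted degree is $d(u)=\sum_{u'}\mathbf W(u,u')$, and the transition matrix is $\mathbf P(u,u')=\mathbf W(u,u')/d(u)$. As in the proofs of [2], we assume that $\mathbf P$ is aperiodic, that is, $G$ is not bipartite. We write $\mathbf 1_u$ and $\mathbf 1_S$ for indicator vectors.

### 3.2 The model

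Fix $K\ge2$ walkers, a query node $q$ and $\alpha\in(0,1)$. The walkers move in turn, as in Algorithm 1 of [2]. We number the updates consecutively, so that walker $k$ makes update $s=K(\tau-1)+k$ in group iteration $\tau$.

Let $\mathbf x_s$ be the probability vector produced by update $s$. Its *influential nodes* form the set $I_s$ on which it is largest, and $\mathbf e_s$ is the uniform distribution on $I_s$. A *run* starts from $\mathbf x_s=\mathbf e_s=\mathbf 1_q$ for $s\le0$ and continues by

$$
\mathbf x_s=\alpha\mathbf P^\top\mathbf x_{s-K}+(1-\alpha)\mathbf v_s,\qquad 
\mathbf v_s=\frac1{K-1}\sum_{i=1}^{K-1}\mathbf e_{s-i}. \tag{1}
$$

**Definition 1** A run is *recurrent* if there are $\tau_p\ge0$ and $T\ge1$ such that $I_{s+KT}=I_s$ for all $s>K\tau_p$.

This is the hypothesis of Theorem 1 of [2].

**Definition 2** A run is *separated* if there is $\delta>0$ such that, for all large $s$,
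$$\mathbf x_s(u)-\mathbf x_s(u')\ge\delta\quad\text{whenever } u\in I_s,\ u'\notin I_s,\ d(u)=d(u').$$

Separation permits exact ties and places no condition on nodes of different degrees. If the degrees are pairwise distinct, every run is separated.

## 4 Recurrence and convergence

### 4.1 Convergence without assuming a period

The following theorem derives the period that [2] assumes. Recall that a set of packing dimension zero also has Hausdorff dimension zero and Lebesgue measure zero.

**Theorem 1** *Let $G$ be connected and non-bipartite, and let $K\ge2$. There is a set $E\subset(0,1)$ of packing dimension zero such that the following hold for all $\alpha\notin E$ and all query nodes.*

*(a) If the weighted degrees are pairwise distinct, the run is recurrent. In this case $E$ can be taken closed in $(0,1)$.*

*(b) For arbitrary degrees, the run is recurrent if it is separated.*

*In both cases there is a $KT$-periodic sequence $\mathbf x^*_s$ with $\|\mathbf x_s-\mathbf x_s^*\|_1\le2\alpha^{\tau-\tau_p-1}$ for every update $s$ in a group iteration $\tau>\tau_p$.*

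*Proof* See Sect. A.1. □

For $u\ne u'$, the difference $d(u)-d(u')$ is a nonzero linear form in the edge weights, because $G$ is not a single edge. This gives the following corollary.

**Corollary 1** *Fix the edges of a connected non-bipartite graph, and choose positive weights outside a finite union of hyperplanes. Then, for all $\alpha$ outside a set of packing dimension zero, the run is recurrent for every $K$ and $q$. The mean-score and std-score vectors of [2], computed over successive periods, converge geometrically.*

Theorem 1 does not identify $E$. It therefore gives no guarantee for a prescribed value of $\alpha$, and it does not bound $T$ or $\tau_p$.

### 4.2 Graphs with equal degrees

Next, we show that the separation hypothesis in Theorem 1(b) cannot be dropped, even if the scores are replaced by long-run averages.

**Theorem 2** *Let $K=2$. There are a connected non-bipartite graph with rational weights, a query node, and a nonempty open interval such that, for every $\alpha$ in the interval, the run is not recurrent and $\frac1S\sum_{s=1}^S\mathbf x_s$ does not converge.*

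*Proof* See Sect. A.2. □

Intuitively, one node holds a slowly decaying trace of an old event, and another holds a quickly decaying trace of a recent event. The next event occurs when the first trace overtakes the second. Each waiting time is then a multiple of the previous one. Letting the multiplier depend on a residue of the waiting time gives the next theorem.

**Theorem 3** *Let $K=2$. Given a connected non-bipartite graph with rational weights, a query node and a rational $\alpha$, it is undecidable whether the run is recurrent. Moreover, no computable function of the input bounds the least $\tau_p$ on all recurrent instances.*

*Proof* See Sect. A.3. □

In particular, no implementation of the period detection step in Algorithm 1 of [2] can be correct on all inputs. The examples in both theorems are weighted and have $\alpha$ close to 1. They can be chosen without self-loops.

## 5 Conclusion

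In this paper, we proved the recurrence assumed in the convergence theorem for MWC, for non-bipartite graphs with distinct degrees and all $\alpha$ outside a set of dimension zero. With equal degrees, recurrence can fail on an interval of $\alpha$ and is undecidable. Two questions remain open: whether recurrence can fail for some $\alpha$ when the degrees are distinct, and whether it can fail on an interval for an unweighted graph.

## Appendix A

### A.1 The Proof of Theorem 1

Let $n=|V|$, and let $\Sigma$ be the set of nonempty subsets of $V$. A *word* is an element $w=(I_s)_{s\in\mathbb Z}$ of the compact space $\Sigma^{\mathbb Z}$. It defines $\mathbf e_s$ and $\mathbf v_s$ as in Sect. 3.2, and it defines the solution

$$
\mathbf x_s^{w,\alpha}=(1-\alpha)\sum_{j\ge0}\alpha^j(\mathbf P^\top)^j\mathbf v_{s-jK} \tag{2}
$$

of the recursion (1). This vector is continuous in $(w,\alpha)$ and depends only on the symbols before $s$. If two words agree at the $Kj$ positions before $s$, their vectors differ by at most $2\alpha^j$ in $\ell^1$.

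A word is *$(\alpha,\delta)$-admissible* if, for every $s$,

- each $u\in I_s$ maximizes $\mathbf x_s^{w,\alpha}$, and
- $\mathbf x_s^{w,\alpha}(u)\ge \mathbf x_s^{w,\alpha}(u')+\delta$ whenever $u\in I_s$, $u'\notin I_s$ and $d(u)=d(u')$.

This condition is shift invariant and closed in $(w,\alpha)$. In this section, a *tie* at $s$ means that $\mathbf x_s^{w,\alpha}$ takes the same value at two nodes of *different* degrees. It is a *top tie* if that value is the maximum.

Let $E_\delta$ be the set of $\alpha$ for which some $(\alpha,\delta)$-admissible word has a top tie. By shifting the tie to $s=0$ and using compactness, we see that $E_\delta$ is closed in $(0,1)$. Put $E=\bigcup_{k\ge1}E_{1/k}$. If the degrees are distinct, then $E_\delta$ does not depend on $\delta$, so $E$ is closed.

We first prove four lemmas.

**Lemma 1** *If $\alpha\notin E$, every separated run is recurrent.*

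*Proof* Let the run be separated with $\delta=1/k$. The effect of the initial condition tends to zero, so every limit of shifts of the run is $(\alpha,\delta)$-admissible.

There is $g>0$ such that, in every admissible word, the value on $I_s$ exceeds all other values by at least $g$. Otherwise, compactness gives an admissible word with a maximizer $u'\notin I_0$. Take $u\in I_0$. If $d(u)=d(u')$, this contradicts admissibility. If $d(u)\ne d(u')$, it contradicts $\alpha\notin E_\delta$.

By (2), there is therefore $L$ such that, among admissible words, any $L$ consecutive symbols determine the next one. From some time on, every block of length $L+1$ in the run is one that occurs infinitely often, and so it occurs in an admissible word. The run thus eventually follows a deterministic rule on the finite set $\Sigma^L$. Hence it is eventually periodic. □

It remains to bound the dimension of $E_\delta$. Since $\mathbf P^j(z,u)\to d(u)/\sum_{u'}d(u')$ for every $z$, there are $L_0\ge1$ and $c_*>0$ such that

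$$
|\langle\mathbf v,\mathbf P^{L_0}(\mathbf 1_u-\mathbf 1_{u'})\rangle|\ge c_* \tag{3}
$$

for every probability vector $\mathbf v$ and all $u,u'$ with $d(u)\ne d(u')$.

Let $\mathcal A$ be the countable set of numbers that are algebraic over the field $\mathbb Q(\mathbf W)$ generated by the weights.

**Lemma 2** *If $\alpha\notin\mathcal A$, every word has ties at no more than $M_0=Kn(L_0+1)$ positions.*

*Proof* Suppose there are more. One residue class modulo $K$ then contains ties at positions $s_0+K\tau_i$, $0\le i\le n$, with $\tau_0=0$ and $\tau_{i+1}-\tau_i>L_0$. Let $\mathbf f_i=\mathbf 1_{u_i}-\mathbf 1_{u_i'}$ describe the $i$th tie. By (1),

$$
0=\langle\mathbf x^{w,\alpha}_{s_0},\mathbf P^{\tau_i}\mathbf f_i\rangle+(1-\alpha)\sum_{\tau=1}^{\tau_i}\alpha^{-\tau}\langle\mathbf v_{s_0+K\tau},\mathbf P^{\tau_i-\tau}\mathbf f_i\rangle. \tag{4}
$$

The $n+1$ vectors $\mathbf P^{\tau_i}\mathbf f_i$ satisfy a nontrivial relation $\sum_i\gamma_i\mathbf P^{\tau_i}\mathbf f_i=0$ over $\mathbb Q(\mathbf W)$. Let $l$ be the largest index with $\gamma_l\neq0$. Since $\mathbf f_0\ne0$, we have $l\ge1$.

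Multiply (4) by $\gamma_i$ and sum over $i$. The first terms cancel. After division by $1-\alpha$, we obtain a polynomial equation for $\alpha^{-1}$ over $\mathbb Q(\mathbf W)$. As $\tau_l-L_0>\tau_{l-1}$, the coefficient of $\alpha^{-(\tau_l-L_0)}$ is
$$\gamma_l\langle\mathbf v_{s_0+K(\tau_l-L_0)},\mathbf P^{L_0}\mathbf f_l\rangle,$$
which is nonzero by (3). Thus $\alpha\in\mathcal A$, a contradiction. □

**Lemma 3** *Let $\alpha_0\in(0,1)\setminus\mathcal A$ and $\delta,\epsilon>0$. There is a neighborhood $U$ of $\alpha_0$ such that only $O(e^{\epsilon m})$ blocks of length $m$ occur in words that are $(\alpha,\delta)$-admissible for some $\alpha\in U$.*

*Proof* Choose $b$ with $M_0\log|\Sigma|\le\epsilon b$. Call a position $s$ of a word *flagged* if two entries of $\mathbf x_s^{w,\alpha_0}$ at nodes of different degrees differ by at most $g$. By Lemma 2 and compactness, we can fix $g\in(0,\delta)$ so that every word has at most $M_0$ flagged positions in $\{1,\dots,b\}$.

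Choose $L$ and $U$ so that $\|\mathbf x_s^{w,\alpha}-\mathbf x_s^{w',\alpha_0}\|_\infty\le g/8$ whenever $\alpha\in U$ and the words $w,w'$ agree at the $L$ positions before $s$.

Fix the symbols $I_{1-L},\dots,I_0$. Let $w$ extend them and be $(\alpha,\delta)$-admissible for some $\alpha\in U$. Form $w'$ by replacing all earlier symbols by $V$. For $1\le s\le b$, the vector $\hat{\mathbf x}=\mathbf x_s^{w',\alpha_0}$ depends only on $I_{1-L},\dots,I_{s-1}$. We claim that, if $s$ is not flagged in $w'$, then
$$I_s=\{u:\hat{\mathbf x}(u)\ge\max\hat{\mathbf x}-g/2\}.$$

Indeed, each $u\in I_s$ has $\hat{\mathbf x}(u)\ge\max\hat{\mathbf x}-g/4$. Fix such a $u$, and let $u'\notin I_s$. If $d(u')=d(u)$, admissibility gives $\hat{\mathbf x}(u')\le\hat{\mathbf x}(u)-3g/4$. If $d(u')\ne d(u)$, the two entries differ by more than $g$, which forces $\hat{\mathbf x}(u')<\hat{\mathbf x}(u)-g$. This proves the claim.

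The tree of possible continuations $I_1,\dots,I_b$ therefore branches at most $M_0$ times along each path. It has at most $|\Sigma|^{M_0}$ leaves. By iteration, there are at most $|\Sigma|^{L+kM_0}$ blocks of length $L+kb$. □

Let $\mathcal F$ be the family of power series $\sum_jc_jz^j$ with all $c_j\in[-1,1]$ and $|c_{L_0}|\ge c_*$.

**Lemma 4** *For each $\alpha_+<1$ there are $M\ge1$ and $c>0$ with the following property. For all $F\in\mathcal F$ and $0<\rho<c$, the set $\{\alpha\in[0,\alpha_+]:|F(\alpha)|\le\rho\}$ is covered by $M$ intervals of length $2(\rho/c)^{1/M}$.*

*Proof* The family $\mathcal F$ is compact under locally uniform convergence in the unit disc, and it does not contain 0. For $F_0\in\mathcal F$, choose a circle $|z|=r$ with $\alpha_+<r<1$ on which $F_0$ does not vanish.

By Rouché's theorem, all $F$ near $F_0$ have the same number $k$ of zeros $z_1,\dots,z_k$ inside this circle. The minimum modulus principle, applied to $F(z)/\prod_i(z-z_i)$, gives $|F(z)|\ge c\prod_i|z-z_i|$ for $|z|\le r$, with $c>0$ uniform near $F_0$. A finite cover of $\mathcal F$ gives a common $c$ and a common bound $k\le M$. If $|F(\alpha)|\le\rho<c$, then $|\alpha-z_i|\le(\rho/c)^{1/M}$ for some $i$. □

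*Proof of Theorem 1* Fix $\delta,\epsilon>0$ and $\alpha_+<1$. For $\alpha_0\in(0,\alpha_+)\setminus\mathcal A$, take $U\subset(0,\alpha_+)$ from Lemma 3.

If $\alpha\in E_\delta\cap U$, some admissible word has a tie at $s=0$, say between $u$ and $u'$. By (2), $\alpha$ is a zero of
$$\sum_{j\ge0}\langle\mathbf v_{-jK},\mathbf P^j(\mathbf 1_u-\mathbf 1_{u'})\rangle z^j.$$
For $m>L_0$, the sum of the first $m$ terms belongs to $\mathcal F$ by (3). Its absolute value at $\alpha$ is at most $\alpha_+^m/(1-\alpha_+)$. It is determined by $u,u'$ and $I_{-Km},\dots,I_{-1}$.

Lemmas 3 and 4 therefore cover $E_\delta\cap U$ by $O(e^{\epsilon Km})$ intervals of length $O(\alpha_+^{m/M})$. The upper box dimension of $E_\delta\cap U$ is thus at most $\epsilon KM/\log(1/\alpha_+)$.

Countably many such neighborhoods, together with $\mathcal A$, cover $(0,\alpha_+)$. So the same number bounds the packing dimension of $E_\delta\cap(0,\alpha_+)$. Since $M$ does not depend on $\epsilon$, this dimension is zero. Taking countable unions shows that $E$ has packing dimension zero. Lemma 1 now gives (a) and (b).

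Finally, let $\mathbf x^*_s$ be given by (2) for the periodic word that agrees with the run for $s>K\tau_p$. From group iteration $\tau_p+2$ on, the two sequences have the same $\mathbf v_s$. Their $\ell^1$ distance then shrinks by a factor $\alpha$ in each group iteration. □

### A.2 The Proof of Theorem 2

From now on $K=2$. We first show that MWC can carry out a general selection process on a finite set $C$ of *labels*. We then program this process.

A *term* is a triple $(A,\mu,\xi)$ with $A,\mu\in\mathbb Q$, $A\mu>0$ and $\xi\in\mathbb Q^C$. For nonempty $L\subset C$, let $\xi(L)$ denote the mean of $\xi$ over $L$.

**Lemma 5** *Given a finite set $C$, a label $*\in C$ and an integer $J\ge1$, one can compute rationals $\alpha_0\in(1/2,1)$ and $\eta\in(0,1/100]$ with the following property.*

*Let $(A_i,\mu_i,\xi_i)$, $1\le i\le J$, be terms with $|\mu_i|\le\eta$, and let $\zeta>0$ be rational. One can compute a connected non-bipartite graph with rational weights and $V\supset C$, and a query node, such that for all $\alpha$ in a neighborhood of $\alpha_0$:*

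*(i) For each $n\ge0$, the set $L_n:=I_{5+7n}$ is the set of maximizers on $C$ of*
$$
h_n(u)=\sum_{0\le r<n/2}\ \sum_{i=1}^JA_i\Big(\frac{\alpha\mu_i}{\alpha_0}\Big)^{7r}\xi_i(L_{n-1-2r})\,\xi_i(u)+\zeta_n\mathbf 1_*(u), \tag{5}
$$
*for some $\zeta_n\in(0,\zeta]$.*

*(ii) For every other $s\ge3$, the set $I_s$ is a single node outside $C$ that depends only on $s\bmod14$.*

*Proof* The parameters are chosen in the order $\beta,N,\eta,t,\chi,\Delta$. All are rational, and the first three do not depend on the terms.

*Step 1: constants.* Take $\beta<1$ close to 1, and then a large integer $N>2|C|+36J$. Put
$$
\bar m=\frac{6}{7(1-\beta)},\quad\theta=\frac{\bar m}2+\frac14,\quad\alpha_0=\frac{N\theta}{N\theta+2},\quad\kappa=1-\frac\beta{\alpha_0},\quad\eta=\frac1{100JN}.
$$
Then $\alpha_0/(1-\alpha_0)=N\theta/2$, and $\kappa\in(0,1)$ for large $N$.

Let $B=C\sqcup H$ with $|H|=N-2|C|$. Define a distribution $\pi$ equal to $2/N$ on $C$ and $1/N$ on $H$. Then move mass $\chi/N$ from one node of $H$ to $*$, where $0<\chi<1/2$.

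*Step 2: eigenvectors.* Each $A_i/\mu_i^3$ is a positive rational, hence a sum of four rational squares. We thus obtain $4J$ vectors $\psi_l\in\mathbb Q^C$ and numbers $\lambda_l$, each equal to some $\mu_i/\alpha_0$, such that for all $j$,
$$
\sum_l\lambda_l^j\psi_l\psi_l^\top=\sum_i\frac{A_i}{\mu_i^3}\Big(\frac{\mu_i}{\alpha_0}\Big)^j\xi_i\xi_i^\top. \tag{6}
$$

We extend the vectors $t\psi_l$ to rational vectors $\varphi_l$ on $B$ that have mean zero and are orthonormal in $L^2(\pi)$. Only nodes of $H$ of mass $1/N$ are used.

First use one node for each vector to make its mean zero. The Gram matrix is now $t^2\Gamma$, with $\Gamma$ bounded uniformly in $\chi$. Fix $t>0$, independently of $\chi$, so that $\frac N2(\mathrm{Id}-t^2\Gamma)$ is positive definite. By the $LDL^\top$ factorization and the four-square theorem, this matrix is a sum of $16J$ matrices $\mathbf a\mathbf a^\top$ with $\mathbf a$ rational. For each such $\mathbf a$, give $\varphi_l$ the values $\pm\mathbf a(l)$ on two new nodes. Set all remaining values to zero. This uses $36J$ nodes and gives the required vectors.

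Since $\pi\ge1/(2N)$ and $|\lambda_l|\le2\eta$,
$$\sum_l|\lambda_l|\,\|\varphi_l\|_\infty^2\le16JN\eta<1/6. \tag{7}$$

*Step 3: the graph.* Let $V=B\sqcup\{q,a,b,c\}$, and put
$$p_a=\frac{\bar m+12/7}{N\theta},\qquad p_b=\frac{\bar m-9/7}{N\theta}.$$
For small $\Delta>0$, let $w_a=w_b=\Delta\kappa$, $w_c=\Delta$ and $w_q=\Delta^2(1-2p_a-p_b)$. Let $w$ be the sum of these four numbers. The nonzero weights are
$$
\begin{aligned}
&\mathbf W(a,b)=\Delta(1-\kappa),\qquad \mathbf W(q,a)=\mathbf W(q,c)=\Delta^2p_a,\qquad\mathbf W(q,b)=\Delta^2p_b,\\
&\mathbf W(z,u)=w_z\pi(u)\qquad(z\notin B,\ u\in B),\\
&\mathbf W(u,u')=\pi(u)\pi(u')\Big(1+(1+w)\sum_l\lambda_l\varphi_l(u)\varphi_l(u')\Big)\qquad(u,u'\in B).
\end{aligned}
$$
They are positive by (7), so the graph is connected and non-bipartite. For $u\in B$ we have $d(u)=(1+w)\pi(u)$. Extending $\varphi_l$ by zero, we get $\mathbf P\varphi_l=\lambda_l\varphi_l$.

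Put $X_s=\mathbf x_s/(1-\alpha)$, so that $X_s=\alpha\mathbf P^\top X_{s-2}+\mathbf e_{s-1}$. Since $\varphi_l(q)=0$, we have for $u\in B$ and $s\ge1$ the exact formula
$$
\begin{aligned}
X_s(u)&=\mathbf e_{s-1}(u)+\pi(u)\big(\Theta_s+R_s(u)\big),\\
R_s(u)&=\sum_{j\ge1}\sum_l(\alpha\lambda_l)^j\langle\mathbf e_{s-1-2j},\varphi_l\rangle\varphi_l(u).
\end{aligned}\tag{8}
$$
Here $\Theta_s=\alpha\sum_zX_{s-2}(z)\mathbf P(z,B)$ does not depend on $u$, and $|R_s(u)|\le1/3$ by (7).

*Step 4: a periodic schedule.* Define $y_s^*$ and $m_s^*$ for $s\ge3$ by the following table and the rules $y^*_{s+7}=-y^*_s$ and $m^*_{s+7}=m^*_s$.

| $s$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $y^*_s$ | −1 | −3 | 0 | 3 | 1 | −2 | −2 |
| $7m^*_s$ | −1 | 3 | 0 | −3 | 1 | −2 | 2 |
| $7(m^*_s+\lvert y^*_s\rvert)$ | 6 | 24 | 0 | 18 | 8 | 12 | 16 |

The *schedule* prescribes $I_1=I_2=\{a,c\}$. For $s\ge3$, it prescribes $I_s=\{a\}$ if $y_s^*>0$, $I_s=\{b\}$ if $y_s^*<0$, and $I_s\subset C$ if $y_s^*=0$. We show that if all earlier sets follow the schedule, then so does $I_s$.

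First consider the limit $\Delta\to0$ with $\alpha=\alpha_0$. The limiting matrix $\mathbf P_0$ never leaves $B$. It moves $a$ to $b$, and $b$ to $a$, with probability $1-\kappa$. It moves the rest of their mass, and all mass at $c$, into $B$.

Below, $o(1)$ denotes an error that becomes small when $1-\beta$, then $1/N$, and then $\chi$ are taken small. It is uniform in $s$, in the terms, and in the chosen subsets of $C$.

Let $y_s=X_s(a)-X_s(b)$, $m_s=X_s(a)+X_s(b)$ and $\sigma_s=\mathbf e_s(a)-\mathbf e_s(b)$. The choice of $p_a$ and $p_b$ gives
$$y_1=\tfrac32,\qquad y_2=2,\qquad m_1=\bar m+\tfrac3{14},\qquad m_2=\bar m+\tfrac57.$$
For $s\ge3$, apart from a term $O(1/N)$ at $s=3$ that comes from $X_1(q)=1$,
$$y_s=-\beta y_{s-2}+\sigma_{s-1},\qquad m_s=\beta m_{s-2}+|\sigma_{s-1}|.$$
For $s\ge5$, the table satisfies $y^*_s=-y^*_{s-2}+\sigma_{s-1}$ and $m^*_s=m^*_{s-2}+|\sigma_{s-1}|-6/7$. The errors $Y_s=y_s-y_s^*$ and $M_s=m_s-\bar m-m_s^*$ therefore obey
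$$Y_s=-\beta Y_{s-2}+(1-\beta)y^*_{s-2},\qquad M_s=\beta M_{s-2}-(1-\beta)m^*_{s-2}.$$

Direct substitution gives $Y_3,Y_4,M_3=o(1)$ and $M_4=3/7+o(1)$. The sequences $j\mapsto(-1)^jy^*_{s-2j}$ and $j\mapsto m^*_{s-2j}$ are periodic with mean zero, so their partial sums are bounded. Summation by parts yields, for all $s\ge3$,
$$Y_s=o(1),\qquad -o(1)\le M_s\le3/7+o(1).$$
Consequently,
$$2\max\{X_s(a),X_s(b)\}-\bar m=m_s^*+|y_s^*|+M_s+o(1). \tag{9}$$

The vector $X_s$ has total mass $1/(1-\alpha_0)$, of which $O(\bar m)$ lies outside $B$. Hence $\Theta_s=N\theta/2-O(\bar m)$. By (8),
$$2X_s(u)-\bar m=\tfrac12+2\mathbf e_{s-1}(u)+o(1)\qquad(u\in C). \tag{10}$$
Also, $X_s\le\theta/2+o(1)$ on $H$, $X_s(q)\le1$ for $s\ge1$, and $X_s(c)\le1$ for $s\ge3$. These values are never maximal. We now compare (9) with (10).

- For $s\equiv5\pmod7$, the maximum lies in $C$, because $3/7<1/2$.
- For $s\equiv6\pmod7$, it lies in $\{a,b\}$, because $18/7>5/2$.
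- For all other $s\ge3$, it lies in $\{a,b\}$, because $6/7>1/2$.

In the last two cases, the sign of $y_s^*$ selects the node. For $s=1,2$, we have $X_s(a)=X_s(c)\ge\theta+17/28$, and these are the largest entries.

All these strict comparisons have a margin bounded below by an absolute constant. For a fixed sequence $(\mathbf e_s)$, let $X^0_s$ denote the solution for $(\alpha_0,\mathbf P_0)$. Then
$$\|X_s-X_s^0\|_1\le\alpha\|X_{s-2}-X^0_{s-2}\|_1+\frac{\|\alpha\mathbf P-\alpha_0\mathbf P_0\|_\infty}{1-\alpha_0}.$$
So the comparisons persist, uniformly in $s$, for small $\Delta$ and $\alpha$ near $\alpha_0$. The equalities $X_s(a)=X_s(c)$ for $s=1,2$ remain exact, because $\mathbf W(q,a)=\mathbf W(q,c)$. By induction the run follows the schedule, which proves (ii).

*Step 5: the choice within $C$.* Let $s=5+7n$. Then $\mathbf e_{s-1}$ vanishes on $B$. The vector $\mathbf e_{s-1-2j}$ has mass on $B$ only when $j=3+7r$ with $0\le r<n/2$, and it is then uniform on $L_{n-1-2r}$.

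By (6) and (8), the restriction of $X_s$ to $C$ is an increasing affine function of $h_n$, with
$$\zeta_n=\frac{\chi\,(\Theta_s+R_s(*))}{2t^2(\alpha/\alpha_0)^3}.$$
Step 4 gives $0<\Theta_s+R_s(*)\le N\theta$. Thus $0<\zeta_n\le\zeta$ if $\chi$ is small enough, which proves (i). All the estimates are explicit, so the parameters can be computed. □

**The program.** A *Conway map* is a map $g$ from the positive integers to themselves of the form $g(D)=r_iD$ for $D\equiv i\pmod p$, where the $r_i$ are positive rationals. Fix such a map and an integer $D_0\ge1$. Choose a positive integer $f$ such that all $f_i=f(1+1/r_i)$ are integers.

Let $Z=\{0,1\}\times\mathbb Z_p\times\{0,1\}$. The coordinates of $(\varepsilon,i,x)\in Z$ are a parity, a counter and an event flag. Define
$$\mathrm{next}(\varepsilon,i,0)=(\varepsilon,i+1),\qquad\mathrm{next}(\varepsilon,i,1)=(1-\varepsilon,1).$$
The set $C$ consists of eight *layers* $C_l$, $l\in\mathbb Z_8$. Each layer is a copy of $Z$, and $C_0$ also contains $*$.

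We use two kinds of terms. The first are the eight *layer terms* $(-1,-\eta,\mathbf 1_{C_l}-\mathbf 1_{C_{l+1}})$.

The second come in pairs. A *link* from $S\subset C_l$ to $S'\subset C_{l+1}$, with amplitude $A>0$ and exponent $k\ge1$, consists of the terms
$$(A/2,\ \eta^k,\ \mathbf 1_S+\mathbf 1_{S'})\quad\text{and}\quad(-A/2,\ -\eta^k,\ \mathbf 1_S-\mathbf 1_{S'}).$$
In the $r$th summand of (5), a link contributes $A(\alpha\eta^k/\alpha_0)^{7r}$ times the kernel
$$
\mathbf 1_S\mathbf 1_{S'}^\top+\mathbf 1_{S'}\mathbf 1_S^\top\quad(r\text{ even}),\qquad\mathbf 1_S\mathbf 1_S^\top+\mathbf 1_{S'}\mathbf 1_{S'}^\top\quad(r\text{ odd}). \tag{11}
$$

Put $\omega=\eta^{28}$, and let $\iota>0$ be a small rational. For each $l=1,\dots,7$ and $z\in Z$, a *relay* link joins the copy of $z$ in $C_l$ to its copy in $C_{l+1}$. Its exponent is 1. Its amplitude is $4\iota$ if the flag of $z$ is 0, and $8\iota$ otherwise.

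The links from $C_0$ to $C_1$ are listed below, with one link for each value of the indices that appear in a row. A dot denotes an arbitrary coordinate. In the first three rows, $*$ belongs to $S$ exactly when $(1,D_0\bmod p,1)$ does.

| Link | $S\subset C_0$ | $S'\subset C_1$ | Amplitude | Exponent |
|---|---|---|---|---|
| control | $\mathrm{next}^{-1}(\varepsilon,i)$ | $(\varepsilon,i,\cdot)$ | $\iota$ | $1$ |
| wait | $(1-\varepsilon,i,1)$ | $(\varepsilon,\cdot,0)$ | $\iota\omega^{f_i}/2$ | $f_i$ |
| fire | $(\varepsilon,\cdot,1)$ | $(\varepsilon,\cdot,1)$ | $\iota\omega^f$ | $f$ |
| start | $\{*\}$ | $(0,\cdot,1)$ | $\iota\omega^{f(1+D_0)}$ | $f$ |

The set $C$ and the number of terms depend only on $p$. So Lemma 5 supplies $\alpha_0$ and $\eta$ before the amplitudes are fixed.

Choose $\iota$ so that all links together contribute at most $\eta^7/20$ to any $h_n(u)$, and apply Lemma 5 with $\zeta=\iota/10$. Write
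$$\nu=(\alpha\eta/\alpha_0)^7,\qquad\gamma=(\alpha/\alpha_0)^{28}.$$
Shrink the neighborhood of $\alpha_0$ so that $\nu\ge\eta^7/2$ and $\gamma^{\pm D_0}\in[0.9,1.1]$.

**Lemma 6** *For $\alpha$ in this neighborhood, each $L_{8m}$ is a single label $z_m\in C_0$, and $z_0=*$. Call $m$ an event if $m=0$ or $z_m$ has flag 1. Let $0=t_0<t_1<\cdots$ be the events, and put $D_k=t_k-t_{k-1}$ for $k\ge1$.*

*Suppose that $m=t_k+d$ with $d\ge1$, and that no event lies strictly between $t_k$ and $m$. Then $z_m=(k\bmod2,\ d\bmod p,\ \cdot)$. Moreover, with $i=D_k\bmod p$ and*
$$\Psi=\omega^{(f_i-f)d-fD_k}\,\gamma^{-D_k},$$
*the time $m$ is an event if $\Psi\le1$, and it is not an event if $\Psi\ge3$. In both of these cases, each of $L_{8m-7},\dots,L_{8m}$ consists of the copy of $z_m$ in the corresponding layer.*

*Proof* *The layers are visited in order.* We show by induction that $L_n\subset C_n$, with layer indices taken modulo 8. In the $r$th summand of (5), the layer terms give $(-\nu)^r$ to the two layers adjacent to $C_{n-1-2r}$, give $-2(-\nu)^r$ to that layer itself, and give 0 elsewhere. The links and $\zeta_n$ together add between 0 and $\nu/5$.

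For $n=0$, only $\zeta_0$ is present, so $L_0=\{*\}$.

For $n=1$, the layer terms leave $C_1$ and $C_7$ as candidates. No link joins $*$ to $C_7$. A control link gives $\iota$ to the two labels $(0,1,\cdot)$ of $C_1$, and the other links give less than $\iota/4$. Hence $L_1$ lies in this pair.

For $n=2$, the candidates are $C_0$ and $C_2$. A relay gives at least $4\iota$ to some label of $C_2$, whereas the links and $\zeta_2$ give each label of $C_0$ less than $2\iota$.

For $n\ge3$, the layer terms give at least $1-3\nu^2$ to $C_n$, at most $1-\nu+3\nu^2$ to $C_{n-2}$, and at most $3\nu$ to every other layer. This completes the induction.

*The links act only forward.* Let $u\in C_n$. For odd $r$, the kernel (11) joins labels in the same layer. It contributes nothing, because $n-1-2r\not\equiv n\pmod 8$. For even $r$, the layer $C_{n-1-2r}$ is $C_{n-1}$ or $C_{n-5}$, and only the former is adjacent to $C_n$. Thus, up to a constant on $C_n$ and the term $\zeta_n\mathbf 1_*$, the value $h_n(u)$ is exactly
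$$
\sum_{\text{links from }C_{n-1}\text{ to }C_n}A\,\mathbf 1_{S'}(u)\sum_{0\le j<n/8}(\gamma\omega^k)^j\,\mathbf 1_S(L_{n-1-8j}). \tag{12}
$$

*One pass through the layers.* Consider (12) at $n=8m-7$. The control links give the two labels $(\mathrm{next}(z_{m-1}),\cdot)$ the same value, which is at least $\iota$. Every other label receives less than $\iota/2$ from all links together. So $L_{8m-7}$ lies in this pair.

Let $F$ be the value that the fire and start links give to the member with flag 1. Let $U$ be the value that the wait links give to the member with flag 0. The larger value wins, and both members are selected if $F=U$.

In a relay step, the summands with $j\ge1$ and the term $\zeta_n$ together give any label less than $\iota$. A single label is therefore copied to the next layer. If both members of the pair are selected, the next relay gives them $4\iota$ and $2\iota$ at $j=0$, and it keeps the one with flag 1. Hence $z_m=(\mathrm{next}(z_{m-1}),x)$, where $x=1$ exactly when $F\ge U$. This proves the claim about the first two coordinates.

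*The timer.* Put $t_{-1}=-D_0$. The label at event $t_j$ acts as $(j-1\bmod2,\ D_j\bmod p,\ 1)$. By (12),
$$
F=\frac\iota\gamma\sum_{\substack{-1\le j\le k-1\\ j\equiv k-1\ (2)}}c_j(\gamma\omega^f)^{m-t_j},\qquad
U=\frac\iota{2\gamma}\sum_{\substack{0\le j\le k\\ j\equiv k\ (2)}}\big(\gamma\omega^{f_{D_j\bmod p}}\big)^{m-t_j}.
$$
Here $c_j=1$ for $j\ge0$, and $c_{-1}=\gamma^{-D_0}$ accounts for the start link.

Divide both sums by $\Phi=(\iota/\gamma)(\gamma\omega^f)^{m-t_{k-1}}$. Since all $f_i>f$, the summands with $j\le k-2$ are bounded by geometric series of ratio $\gamma\omega^f$. We obtain
$$0.9\le F/\Phi\le1.2,\qquad\Psi/2\le U/\Phi\le\Psi/2+0.1.$$
Thus $F>U$ if $\Psi\le1$, and $F<U$ if $\Psi\ge3$. □

*Proof of Theorem 2* Take $p=1$, $g(D)=2D$, $f=2$, $f_0=3$ and $D_0=4$. Write $\gamma=\omega^\vartheta$, and shrink the neighborhood of $\alpha_0$ so that $|\vartheta|\le1/4$. Then $\Psi=\omega^{d-(2+\vartheta)D_k}$.

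By Lemma 6, there are infinitely many events, and
$$D_{k+1}\ge(2+\vartheta)D_k-1\ge\tfrac32D_k.$$
The gaps between events are unbounded, so the run is not recurrent.

The same inequality gives $t_{k+1}\le3D_{k+1}$. Suppose that the frequency of parity 0 among $z_1,\dots,z_m$ converges. Its frequency on $(t_k,t_{k+1}]$ must then tend to the same limit. But that frequency is alternately 1 and 0, a contradiction.

Since $z_m$ is selected at update $5+56m$, and $C_0$ is visited at no other updates, the averages $\bar{\mathbf e}_S=\frac1S\sum_{s=1}^S\mathbf e_s$ do not converge. Averaging (1) gives
$$(1-\alpha)\bar{\mathbf e}_S=(\mathrm{Id}-\alpha\mathbf P^\top)\frac1S\sum_{s=1}^S\mathbf x_s+O(1/S).$$
Hence the averages of $\mathbf x_s$ do not converge either. □

### A.3 The Proof of Theorem 3

A FRACTRAN program is a finite list of positive fractions in lowest terms. At each step, it multiplies the current positive integer by the first fraction that gives an integer. It halts if there is no such fraction. We use the following result.

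**Lemma 7** [7] *It is undecidable whether a given FRACTRAN program halts on a given positive integer $D_0$.*

*Proof of Theorem 3* Let $p$ be the product of the denominators of the program. Let $\ell$ be a prime that divides no numerator or denominator. Define $g(D)$ to be $\ell$ times the successor of $D$, and put $g(D)=D$ if the program halts at $D$.

The applicable fraction depends only on $D\bmod p$, so $g$ is a Conway map. Powers of $\ell$ do not affect which fraction applies. Thus the orbit of $D_0$ is eventually constant if the program halts. Otherwise its $\ell$-adic valuation increases at every step, and the orbit is unbounded.

Build the graph of Sect. A.2 and take $\alpha=\alpha_0$. Then $\gamma=1$, and $\Psi$ is an integer power of $\omega$. We have $\Psi\le1$ when $d\ge r_iD_k$, and $\Psi\ge1/\omega>3$ otherwise. Lemma 6 gives
$$D_{k+1}=g(D_k)\qquad\text{for all }k\ge0.$$

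If the program halts, then $(z_m)$ is eventually periodic. By Lemmas 5(ii) and 6, so is $(I_s)$. If the program does not halt, there are infinitely many events with unbounded gaps, and the run is not recurrent. Lemma 7 now gives the first assertion.

For the second assertion, suppose that the run is recurrent after $\tau_p$ group iterations. Then $(D_k)$ is periodic for $k\ge\tau_p+1$. Its $\ell$-adic valuation is nondecreasing, so it is constant on this range. The program has therefore halted within $\tau_p+1$ steps. A computable bound on $\tau_p$ would decide halting. □

**Remark** The self-loops in these graphs can be removed. Replace every node other than $q$ by two copies. Copy each non-loop edge on both sides with its original weight, keeping $q$ common to the two sides. Replace each loop by an edge of the same weight between the two copies. The probability of each duplicated node is then split equally between its copies. Step 4 of Lemma 5 gives $X_s(q)<2$ and $\max X_s>4$ for all $s\ge1$, so $q$ is still never selected. Each influential set is simply doubled, and Theorems 2 and 3 hold for the new graphs.
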